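# Regenerative Ulam-von Neumann Inversion for All Diagonals: One Markov Chain Trajectory for a $d$-Parameter Family of Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regenerative Ulam-von Neumann algorithm of Ghosh, Horesh, Kalantzis, Lu and Nowicki estimates the $d\times d$ matrix $(I-A)^{-1}$ from one Markov chain trajectory, stopped when every ordered pair of states has completed $N$ cycles. Rescaling the rows of $A$ changes neither the trajectory nor the stopping rule, so one run yields an estimate for every matrix in a $d$-parameter family. We ask whether these estimates are all accurate at once. For irreducible nonnegative matrices with row sums at most one, we prove that they are: $N=O(\varepsilon^{-2}\log^4(2/\varepsilon)\log(d/\delta))$ gives accuracy $\varepsilon$ over the whole family with probability $1-\delta$. The constant is absolute, and no symmetry or bound on the condition number is assumed. In particular, the diagonal of a diagonally dominant M-matrix may be chosen after the trajectory has been seen. Up to the factor $\log^4(2/\varepsilon)$, this value of $N$ is already necessary for one fixed matrix. The guarantee fails for the classical Ulam-von Neumann algorithm and for row scalings of both signs.

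## 1. Introduction

Markov chain Monte Carlo (MCMC) matrix inversion represents the entries of $(I-A)^{-1}$ as expected weights of random paths [7]. The classical Ulam-von Neumann algorithm averages over truncated paths started from each state. The regenerative algorithm of Ghosh et al. [8] instead cuts one long trajectory into cycles, and stops when each ordered pair of states has $N$ of them.

Both algorithms use the transition probabilities $P_{i,j}=|A_{i,j}|/\sum_k|A_{i,k}|$, which are unaffected by the scale of each row. A stored trajectory can therefore be reweighted for every matrix $\operatorname{diag}(r)P$. For an M-matrix, this means keeping the off-diagonal part and varying the diagonal. Such families occur when an absorption coefficient is fitted to data or a set of grounded nodes is optimized. In these problems the next $r$ is computed from earlier estimates, so it depends on the trajectory, and an error bound for a fixed matrix does not apply.

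This paper asks how large $N$ must be for one run to be accurate for *every* $r\in[0,1]^d$. A union bound over a net of this cube suggests that $N$ must grow at least linearly in $d$. We show that $\log d$ suffices. Our contributions are the following.

- **Uniform accuracy:** Theorem 4.3 bounds the error of every entry of every inverse in the family after one run. Diagonal entries have small relative error. The required $N$ depends only on $d$, the accuracy and the confidence level.
- **Analysis:** We approximate the cycle weights of any $r$, from above and below, by averages of weights with short descriptions. The main ingredients are an explicit deformation of $r$ (Lemma 4.5) and an economical covering of strongly absorbing regions that needs no reversibility (Lemma A.3).
- **Sharpness:** Section 5 shows that order $\varepsilon^{-2}\log(d/\delta)$ cycles are needed even for one matrix. It also gives examples where the sample size must be of order $d$: for the classical algorithm, for signed scalings, and for a stronger off-diagonal bound.

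**Related work.** The analysis in [8] concerns a central limit theorem for a fixed matrix. The convergence theory of the classical algorithm [5, 11] also fixes the matrix. Reweighting stored paths is a long-established technique, called correlated sampling or perturbation Monte Carlo [9, 18], and its variance for a given perturbation is studied in [15]. We know of no earlier error bound for such path averages that is uniform over all absorption profiles with logarithmically many cycles per pair of states.

The closest uniform guarantees come from sparsification. A spectral sparsifier of a symmetric Laplacian [19] remains one when a nonnegative diagonal is added, but it must still be inverted for each diagonal. Sums of coverage functions [17] and generalized linear models [10] can be sparsified by importance sampling. Those methods choose their sampling probabilities, whereas here the chain dictates the law of the samples. Moreover, our loss $1-e^{-z}$ lacks the lower growth condition in the main theorem of [10].

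Our proof uses Maurey's random sparsification [16] and chaining with brackets [14], in an averaged form similar to that of [3]. Lemma A.3 is in the spirit of Sznitman's enlargement of obstacles [20], the extraction of small sets of large capacity by Asselah and Schapira [2], and the container method [4]. Its fixed-point step follows Nash [13].

**Organization.** Section 2 recalls the regenerative estimator, and Section 3 describes its reuse. Section 4 states and proves the error bounds, with one general estimate deferred to Appendix A. Section 5 contains examples and Section 6 concludes.

**Notation.** Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$ and $z_+=\max(z,0)$. The chain $X(t)$ has an irreducible transition matrix $P$, stationary distribution $\pi$, and an arbitrary initial state. We write $T_J=\min\{t\ge0:X(t)\in J\}$, and $T_J^+$ for the same minimum over $t\ge1$. The integral of $f$ against a measure $\nu$ is $\nu f$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

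## 2. Regenerative MCMC matrix inversion

For $i\ne j$, the first $(i,j)$-*cycle* runs from the first visit to $i$ until the next visit to $j$. Each later one begins at the first visit to $i$ after the preceding one has ended. The $(j,j)$-cycles run between consecutive visits to $j$. By the strong Markov property, the cycles of a fixed pair are i.i.d.

The weight of a cycle $(x_0,\dots,x_n)$ is $\prod_{t<n}A_{x_t,x_{t+1}}/P_{x_t,x_{t+1}}$, and $F_{i,j}$ denotes its mean. Let $A\ge0$ have spectral radius below one, and put $C=(I-A)^{-1}$. Splitting the paths in the Neumann series at their visits to $j$ gives
$$
C_{j,j}=\frac1{1-F_{j,j}},\qquad C_{i,j}=F_{i,j}C_{j,j}\quad(i\ne j).\tag{2.1}
$$
The algorithm of [8] records the number $\Gamma_{i,j}$ of completed $(i,j)$-cycles and their total weight $\Sigma_{i,j}$. It stops at the first time $K$ at which $\min_{i,j}\Gamma_{i,j}\ge N$. Its output $\widehat C$ is (2.1) with $F_{i,j}$ replaced by $\widehat F_{i,j}=\Sigma_{i,j}/\Gamma_{i,j}$. Below, $\Gamma$ and $\Sigma$ are always taken at time $K$.

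Define the commute times
$$
\kappa_{x,y}=\mathbb E_xT_y+\mathbb E_yT_x\quad(x\neq y),\qquad \kappa_{x,x}=1/\pi_x,\qquad \kappa=\max_{x,y}\kappa_{x,y}.
$$
We use two standard facts for $x\ne y$ [1, Chapter 2]. A round trip from $x$ to $y$ and back visits a state $z$ on average $\pi_z\kappa_{x,y}$ times, and
$$
\pi_x\,\mathbb P_x(T_y<T_x^+)=1/\kappa_{x,y}.\tag{2.2}
$$
Thus, starting from $x$, the number of visits to $x$ before $T_y$ is geometric with mean $\pi_x\kappa_{x,y}\ge1$. In particular, $\pi_x\kappa\ge1$, and $\kappa$ is attained at a pair of distinct states. Reversing paths in (2.2) shows that the time-reversed chain has the same commute times.

## 3. One trajectory for a family of matrices

### 3.1. The family

Let
$$
A(r)=\operatorname{diag}(r)P,\qquad r\in\mathcal R:=[0,1]^d\setminus\{(1,\dots,1)\}.
$$
By irreducibility, every $A(r)$ has spectral radius below one, although it can be arbitrarily close to one. The weight of a cycle is $\prod_{t<n}r_{x_t}$. Hence $K$ and $\Gamma$ do not depend on $r$, while $\Sigma,F,\widehat F,C$ and $\widehat C$ are functions of $r$. We usually omit this argument.

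### 3.2. Implementation

> **Algorithm 1** (the algorithm of [8] with a stored trajectory)
>
> **Input:** $P$ and $N$.
>
> 1. Simulate the chain until $\min_{i,j}\Gamma_{i,j}\ge N$. Store $X(0),\dots,X(K)$.
> 2. For each requested $r\in\mathcal R$, compute $\Sigma(r)$ from the stored cycles and return $\widehat C(r)$.

Column $j$ of $\widehat C(r)$ takes $O(K)$ arithmetic operations. A forward pass marks the times at which cycles ending at $j$ begin. A backward pass maintains the product of the $r_{X(t)}$ up to the next visit to $j$, and adds it to $\Sigma_{X(t),j}$ at each marked time.

## 4. Probabilistic analysis of the reused trajectory

The main result follows from one theorem about $\Gamma$ and one about $\Sigma$. The first says that the stopping rule gives every pair a number of cycles at least proportional to its frequency.

**Theorem 4.1.** *Let $N\ge2$ and $n_{i,j}=\lceil N\kappa/(32\kappa_{i,j})\rceil$. Then $\mathbb EK\le2\kappa\,(N+\log(2d^2))$, and*
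$$
\mathbb P(\Gamma_{i,j}<n_{i,j}\text{ for some }i,j)\le7d^2e^{-(N-1)/80}.
$$

*Proof.* See Section 4.2. ∎

**Theorem 4.2.** *There are absolute constants $c_0,c_1$ with the following property. Let $0<\delta\le1/2$, $\beta=\log(d/\delta)$ and $N\ge c_0\beta$. Put $\varepsilon_N=c_1\sqrt{\beta/N}\,\log^2(N/\beta)$. With probability at least $1-\delta$, for all $r\in\mathcal R$ and all $i\ne j$,*
$$
|\widehat F_{j,j}-F_{j,j}|\le\varepsilon_N(1-F_{j,j}),\qquad
|\widehat F_{i,j}-F_{i,j}|\le\varepsilon_N\,r_i\sqrt{1+\frac{\pi_jC_{i,i}}{\pi_iC_{j,j}}}.
$$

*Proof.* See Section 4.3. ∎

**Theorem 4.3.** *There is an absolute constant $c$ such that the following holds for every irreducible $P$ and all $\varepsilon,\delta\in(0,1/2]$. If*
$$
N\ge c\,\varepsilon^{-2}\log^4(2/\varepsilon)\,\log(d/\delta),
$$
*then with probability at least $1-\delta$, simultaneously for all $r\in\mathcal R$ and all $i\ne j$,*
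$$
|\widehat C_{j,j}-C_{j,j}|\le\varepsilon\,C_{j,j},\tag{4.1}
$$
$$
|\widehat C_{i,j}-C_{i,j}|\le\varepsilon\,r_i\Big(C_{j,j}+\sqrt{\tfrac{\pi_j}{\pi_i}\,C_{i,i}C_{j,j}}\Big).\tag{4.2}
$$

*Proof.* The function $t^{-1/2}\log^2t$ decreases for $t\ge e^4$. For large $c$, the hypothesis therefore gives $N\ge c_0\beta$ and $\varepsilon_N\lesssim\varepsilon\,c^{-1/2}\log^2c$. Fix $c$ so that $\varepsilon_N\le\varepsilon/4$. On the event of Theorem 4.2,
$$
|\widehat C_{j,j}/C_{j,j}-1|\le\varepsilon_N/(1-\varepsilon_N)\le\varepsilon/2.
$$
Since $0\le\widehat F_{i,j}\le r_i$, we also have
$$
|\widehat C_{i,j}-C_{i,j}|\le|\widehat F_{i,j}-F_{i,j}|\,C_{j,j}+r_i\,|\widehat C_{j,j}-C_{j,j}|.
$$
Theorem 4.2 and $\sqrt{1+z}\le1+\sqrt z$ now give (4.2). ∎

### 4.1. Output analysis for M-matrices

Let $H\ge0$ be irreducible, with $x$-th row sum and $x$-th column sum both equal to $w_x$. For example, $H$ may be symmetric. Run Algorithm 1 with $P=\operatorname{diag}(w)^{-1}H$. For a diagonal matrix $D\ge\operatorname{diag}(w)$ with $D\ne\operatorname{diag}(w)$, put $r_x=w_x/D_{x,x}$ and
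$$
G=(D-H)^{-1}=C(r)D^{-1},\qquad\widehat G=\widehat C(r)D^{-1}.
$$

**Corollary 4.4.** *On the event of Theorem 4.3, for every such $D$ and all $i,j$,*
$$
|\widehat G_{j,j}-G_{j,j}|\le\varepsilon G_{j,j},\qquad
|\widehat G_{i,j}-G_{i,j}|\le\varepsilon\big(G_{j,j}+\sqrt{G_{i,i}G_{j,j}}\big).
$$
*In particular, $\max_{i,j}|\widehat G_{i,j}-G_{i,j}|\le2\varepsilon\max_{i,j}|G_{i,j}|$.*

*Proof.* Here $\pi$ is proportional to $w$. Divide (4.1) and (4.2) by $D_{j,j}$. The right side of (4.2) becomes $\varepsilon\big(r_iG_{j,j}+\sqrt{r_ir_jG_{i,i}G_{j,j}}\big)$. ∎

For instance, a minimizer of $\operatorname{tr}\widehat G$ over any set of admissible diagonals minimizes $\operatorname{tr}G$ over that set up to a factor $(1+\varepsilon)/(1-\varepsilon)$.

### 4.2. Theorem 4.1 on the matrix $\Gamma$

We begin with Kac's moment argument. Let $\theta=1/(2\kappa)$ and $T=T_y^+$, so that $\mathbb E_xT\le\kappa$ for all $x$. We have
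$$
e^{\theta(T\wedge n)}\le1+\theta\sum_{0\le t<T}e^{\theta((T-t)\wedge n)}.
$$
By the Markov property, $M_n=\max_x\mathbb E_xe^{\theta(T\wedge n)}$ satisfies $M_n\le1+M_n/2$, so $M_n\le2$. Substituting this back and letting $n\to\infty$ gives
$$
\mathbb E_xe^{\theta T}\le1+\mathbb E_xT/\kappa\le\min\{2,\ \exp(\mathbb E_xT/\kappa)\}.\tag{4.3}
$$

*Proof of Theorem 4.1.* Let $t_{i,j}(n)$ be the time at which the $n$-th $(i,j)$-cycle ends. It is at most $T_i$ plus the duration of $n$ round trips, or of $n$ returns if $i=j$. Hence (4.3) gives
$$
\mathbb Ee^{\theta t_{i,j}(n)}\le2\exp(n\kappa_{i,j}/\kappa).
$$
Since $K=\max_{i,j}t_{i,j}(N)$, we obtain $\mathbb Ee^{\theta K}\le2d^2e^N$, and Jensen's inequality bounds $\mathbb EK$. Markov's inequality also gives
$$
\mathbb P\big(t_{i,j}(n_{i,j})>N\kappa/4\big)\le2e^{N/32+1-N/8}\le6e^{-3N/32}.\tag{4.4}
$$

Now take distinct states whose commute time is $\kappa$. The time $K$ is at least the sum of $N-1$ independent copies of their round-trip time $Y$. Here $\mathbb EY=\kappa$, and $\mathbb Ee^{\theta Y}\le e$ implies $\mathbb EY^2\le10\kappa^2$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we get $\mathbb Ee^{-Y/(20\kappa)}\le e^{-3/80}$. Therefore
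$$
\mathbb P(K<N\kappa/4)\le\mathbb P\big(K\le(N-1)\kappa/2\big)\le e^{-(N-1)/80}.
$$
A union bound with (4.4) completes the proof. ∎

### 4.3. Theorem 4.2 on the matrix $\Sigma$

For the rest of this section and in Appendix A, set
$$
h=\lceil\log_2(N/\beta)\rceil,\qquad L=h\kappa,\qquad\lambda=h^2\beta/N.
$$
Choose $c_0$ so large that $h\ge4$, $2^{-h}\le\lambda\le2^{-8}$, and the probability in Theorem 4.1 is at most $\delta/3$. It suffices to prove Theorem 4.2 with $O(h\sqrt\lambda)$ in place of $\varepsilon_N$.

**Potentials.** For a path $(x_0,\dots,x_n)$, let $\ell_x=\#\{0<t<n:x_t=x\}$ count its interior visits to $x$. A *potential* is a vector $V\in[0,\infty]^d$. With the convention $0\cdot\infty=0$, put
$$
f_V=e^{-\langle V,\ell\rangle},\qquad\varphi_V=1-f_V.
$$
Fix a pair $(i,j)$, possibly with $i=j$. Let $\nu$ be the law of an $(i,j)$-cycle divided by $\kappa_{i,j}$. Let $\widehat\nu$ be the empirical law of the $\Gamma_{i,j}$ observed cycles, also divided by $\kappa_{i,j}$. The two measures have the same total mass. If $V(x)=-\log r_x$ for $x\ne j$, then
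$$
F_{i,j}=r_i\kappa_{i,j}\,\nu f_V,\qquad\widehat F_{i,j}=r_i\kappa_{i,j}\,\widehat\nu f_V.\tag{4.5}
$$

**Excursions.** Let $J=\{i,j\}$. An *excursion* is a path $(x_0,\dots,x_n)$, $n\ge1$, with endpoints in $J$ and interior outside $J$. The measure $\sigma$ gives it mass $\pi_{x_0}\prod_{t<n}P_{x_t,x_{t+1}}$. We write $\sigma_{v,v'}$ for the restriction to excursions from $v$ to $v'$, and a dot for an unrestricted endpoint. Define
$$
y_V(x)=\mathbb E_x\exp\Big(-\sum_{0<t<T_J}V(X(t))\Big),\qquad u_V(x)=e^{-V(x)}y_V(x).
$$
Thus $y_V=1$ on $J$. Let $\bar u_V$ equal $u_V$ off $J$ and $1$ on $J$. Then $y_V=P\bar u_V$ off $J$, and
$$
\sigma_{v,\cdot}\varphi_V=\pi_v\,[P(1-\bar u_V)](v)\qquad(v\in J).\tag{4.6}
$$
Since $\sum_x\pi_x(P\bar u_V-\bar u_V)(x)=0$, it follows that
$$
m(V):=\sum_x\pi_x\big(y_V(x)-u_V(x)\big)=\sigma\varphi_V+\sum_{v\in J}\pi_v\big(1-e^{-V(v)}\big).\tag{4.7}
$$
In particular, $m$ is nondecreasing in $V$.

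For finite $V$ and $s>-1$, define the *forward deformation* $V_s$ by
$$
V_s(x)=\log\frac{y_V(x)+s}{u_V(x)+s}\quad\text{if }u_V(x)+s>0,\qquad V_s(x)=\infty\quad\text{otherwise}.
$$
It is nonnegative and nonincreasing in $s$, and $V_0=V$.

**Lemma 4.5.** *For $v\in J$ and $s>-1$,*
$$
\sigma_{v,\cdot}\varphi_{V_s}\le\frac{\sigma_{v,\cdot}\varphi_V}{1+s},\qquad1-e^{-V_s(v)}\le\frac{1-e^{-V(v)}}{1+s},
$$
*with equality in both if $s\ge0$. Consequently $m(V_s)\le m(V)/(1+s)$ and, with $\bar s=|s|/(1+s)$,*
$$
\sigma_{v,\cdot}|f_{V_s}-f_V|\le\bar s\,\sigma_{v,\cdot}\varphi_V,\qquad|e^{-V_s(v)}-e^{-V(v)}|\le\bar s\,(1-e^{-V(v)}).
$$

*Proof.* Put $g=(\bar u_V+s)_+/(1+s)$, which equals $1$ on $J$. Off $J$ we have $Pg\ge(y_V+s)/(1+s)$, so $g\le e^{-V_s}Pg$, with equality if $s\ge0$. Iterating up to the almost surely finite time $T_J$ gives $g\le\bar u_{V_s}$. Hence $1-\bar u_{V_s}\le(1-\bar u_V)/(1+s)$, again with equality if $s\ge0$. The first inequality follows from (4.6).

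The second follows from $e^{-V_s(v)}=(e^{-V(v)}+s)_+/(1+s)$. The consequences follow from (4.7) and monotonicity in $s$. ∎

The *backward deformation* is the same construction for the time-reversed chain. Reversal exchanges the endpoints of an excursion and preserves its mass and its counts $\ell$. Thus $m(V)$ is unchanged, and Lemma 4.5 holds for the backward deformation with $\sigma_{\cdot,v}$ in place of $\sigma_{v,\cdot}$.

The next theorem turns control of these deformations into control of the sampling error.

**Theorem 4.6.** *With probability at least $1-\delta$, the following holds for all pairs $(i,j)$ and all finite potentials $V',V''$. Put $V=V'+V''$, and let $V^s$ be the sum of the forward deformation $V'_s$ and the backward deformation $V''_s$. Suppose that $0<\Delta\le M$ satisfy*

1. *$m(V')+m(V'')\le M$ and $\nu\varphi_V\le\sqrt{\Delta M}$;*
2. *$\nu|f_{V^s}-f_V|\le\Delta|s|$ for all $s\ge-1/2$;*
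3. *either $M=\Delta$ or $\nu f_V\le\Delta$.*

*Then $|(\widehat\nu-\nu)f_V|\lesssim h\sqrt{\lambda\Delta M}$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 4.2.* We work on the event of Theorem 4.6. By continuity we may assume that all $r_x>0$. Given $(i,j)$, put $V(x)=-\log r_x$ for $x\ne j$, and $V(j)=0$.

**Diagonal entries.** If $i=j$, then $\nu=\sigma$ and $m(V)=\nu\varphi_V$. If this number is zero, then $\widehat F_{j,j}=F_{j,j}$. Otherwise, Lemma 4.5 verifies the hypotheses of Theorem 4.6 with $V'=V$, $V''=0$ and $\Delta=M=2\nu\varphi_V$. By (4.5),
$$
|\widehat F_{j,j}-F_{j,j}|\lesssim h\sqrt\lambda\;r_j\kappa_{j,j}\,\nu\varphi_V=h\sqrt\lambda\,(r_j-F_{j,j})\le h\sqrt\lambda\,(1-F_{j,j}).
$$

**Off-diagonal entries.** Let $i\ne j$ and $\gamma=1/\kappa_{i,j}$. By (2.2), $\sigma_{i,j}$ and $\sigma_{j,i}$ have mass $\gamma$, and $\sigma_{i,i}$ has mass $\pi_i-\gamma$. An $(i,j)$-cycle consists of a number of excursions from $i$ to $i$, followed by one from $i$ to $j$. Summing a geometric series gives, for every potential $W$,
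$$
\nu f_W=\gamma\,\frac{b(W)}{a(W)},\qquad b(W)=\sigma_{i,j}f_W\le\gamma,\qquad a(W)=\pi_i-e^{-W(i)}\sigma_{i,i}f_W.
$$
Equivalently, $a(W)=\gamma+\sigma_{i,i}(1-e^{-W(i)}f_W)$. The two expressions yield
$$
\max\big\{\gamma,\ \sigma_{\cdot,i}\varphi_W,\ \pi_i(1-e^{-W(i)})\big\}\le a(W)\le\gamma+\pi_i(1-e^{-W(i)})+\sigma_{i,i}\varphi_W.\tag{4.8}
$$

Let $B=\{x\notin J:\mathbb P_x(T_j<T_i)\ge1/2\}$. Take $V'=V\mathbb 1_B$ and $V''=V-V'$.

After its first visit to $B$, an excursion from $i$ ends at $j$ with probability at least $1/2$. The excursions from $i$ that meet $B$ therefore have mass at most $2\gamma$. Likewise, the excursions from $j$ that meet $[d]\setminus(B\cup J)$ have mass at most $2\gamma$. Adding the mass of $\sigma_{i,j}$ in the second case, we obtain
$$
\sigma_{i,\cdot}\varphi_{V'}\le2\gamma,\qquad\sigma_{\cdot,j}\varphi_{V''}\le3\gamma.\tag{4.9}
$$

Write $a,b$ for the values at $V$, and $a_s,b_s$ for those at $V^s$. Note that $V'_s(i)=0$ and
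$$
|f_{V^s}-f_V|\le|f_{V'_s}-f_{V'}|+|f_{V''_s}-f_{V''}|.
$$
Apply Lemma 4.5 forward to $V'$ and backward to $V''$. With (4.8) and (4.9), this gives
$$
|b_s-b|\le5\bar s\gamma,\qquad|a_s-a|\le\bar s\big(2\gamma+\sigma_{\cdot,i}\varphi_{V''}+\pi_i(1-r_i)\big)\le4\bar sa.
$$
Consequently
$$
\Big|\frac{b_s}{a_s}-\frac ba\Big|\le\frac{5\bar s\gamma}a+\frac{4\bar s\gamma}{a_s}.\tag{4.10}
$$

If $-1/2\le s\le0$, then $a_s\ge a$ and $\bar s\le2|s|$. If $s>0$, the equality case of Lemma 4.5 and (4.8) show that $(1+s)a_s$ is at least each of $\gamma$, $\sigma_{\cdot,i}\varphi_{V''}$ and $\pi_i(1-r_i)$. Using also $\varphi_V\le\varphi_{V'}+\varphi_{V''}$, we find
$$
a\le3\gamma+\pi_i(1-r_i)+\sigma_{\cdot,i}\varphi_{V''}\le5(1+s)a_s.
$$
In both cases (4.10) is at most $25|s|\gamma/a$. Hypothesis 2 thus holds with $\Delta=25\gamma^2/a$. Hypothesis 3 holds because $\nu f_V\le\gamma^2/a$.

For $x\in J$ put $\chi_x=\pi_x(1-F_{x,x})=\pi_x/C_{x,x}$. Every excursion from $x$ to $x$ is an $(x,x)$-cycle, so $\chi_i\le a$ and $\sigma_{j,j}\varphi_V\le\chi_j$. Hence $\sigma\varphi_V\le a+\gamma+\chi_j$, and (4.7) gives
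$$
m(V')+m(V'')\le2\sigma\varphi_V+\pi_i(1-r_i)\le5a+2\chi_j.
$$
Take $M=25(a+\chi_j)$. Then $M\ge\Delta$ because $a\ge\gamma$, and
$$
\sqrt{\Delta M}=25\gamma\sqrt{1+\chi_j/a}\ge\gamma\ge\nu\varphi_V.
$$
So hypothesis 1 holds as well. Theorem 4.6, (4.5) and $\chi_i\le a$ yield
$$
|\widehat F_{i,j}-F_{i,j}|\lesssim h\sqrt\lambda\;r_i\sqrt{1+\chi_j/\chi_i},
$$
which is the required bound. ∎

## 5. Examples

### 5.1. Discretized Laplacians

Let $H$ be the adjacency matrix of a square or cubic grid with $d$ nodes. The matrices $D-H$ of Corollary 4.4 include the 5-point or 7-point Dirichlet Laplacian plus any nonnegative potential. For symmetric $H$, the value of $\kappa$ is $\sum_xw_x$ times the largest effective resistance. This is $O(d\log d)$ for the square and $O(d)$ for the cube [6]. At fixed $\varepsilon$ and $\delta$, one trajectory of expected length $O(d\log^2d)$ or $O(d\log d)$, respectively, therefore serves every potential.

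### 5.2. A lower bound for a single matrix

**Proposition 5.1.** *Let $d\ge4$, $N\ge6$, $\varepsilon\le1/6$ and $\delta\le1/2$. Let $P_{x,x}=P_{x,x+1}=1/2$, with indices modulo $d$. Start at state $1$ and take $r=(0,1,\dots,1)$. If (4.1) holds for all $j$ with probability at least $1-\delta$, then*
$$
N\ge\frac1{16\varepsilon^2}\log\frac{d-3}{604\,\delta}.
$$

*Proof.* The chain moves in laps around the cycle. The $N$-th $(d,d-1)$-cycle ends on entry to $d-1$ in lap $N+1$. All counts have reached $N$ on entry to $d$ in that lap.

For $2\le j\le d-2$, the run thus contains exactly $N+1$ complete stays at $j$. Their total lengths $Y_j$ are independent, each a sum of $N+1$ geometric variables of mean two. Of the $Y_j-1$ cycles at $j$, exactly $N$ have weight zero and the others have weight one. Hence $\widehat C_{j,j}=(Y_j-1)/N$, whereas $C_{j,j}=2$.

For even $n$ and integers $0\le t\le n/8$, one has
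$$
\mathbb P\big(\mathrm{Bin}(n,1/2)\le n/2-t\big)\ge\tfrac1{15}e^{-16t^2/n}
$$
by [12, Proposition 7.3.2]. Take $t=\lfloor\varepsilon N\rfloor+1\le N/3$ and $n=2(N+t)$. The event $Y_j>n$ violates (4.1). Its probability is $\mathbb P(\mathrm{Bin}(n,1/2)\le N)\ge p:=e^{-16\varepsilon^2N}/302$. Independence forces $(1-p)^{d-3}\ge1-\delta$, so $(d-3)p\le2\delta$. ∎

### 5.3. The classical algorithm

The classical estimate of $C_{1,1}$ averages the weighted number of visits to state $1$ over $R$ walks of fixed length started there. Take simple random walk on a star with center $1$ and $n=d-1$ leaves. Walks of length less than six give estimates at most three, while $C_{1,1}$ is unbounded on $\mathcal R$. Suppose therefore that the length is at least six, and that $R\le n/6$.

Set $r=1$ at the center and at the first three leaves of each walk, and $r=0$ elsewhere. The estimate is then at least four. At least half of the leaves absorb, so $C_{1,1}\le2$. Uniform relative error $1/2$ thus requires $R>n/6$. With the same $R$ for every row, as in [8], this costs at least order $d^2$ transitions. Since $\kappa\le4n$, the regenerative algorithm needs $O(d\log d)$ on average at fixed confidence.

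### 5.4. Limits of the guarantee

**Signs cannot be allowed.** Let all entries of $P$ equal $1/d$, so that $\kappa=2d$ and $\mathbb E\Gamma_{j,j}\le\mathbb EK/d=O(N+\log d)$. If $N=o(d)$, then $\Gamma_{j,j}<d$ with probability tending to one. In that case, linear algebra modulo two gives a nonempty set $S$ that every observed $(j,j)$-cycle visits an even number of times, its last state not being counted.

Put $r=-\rho$ on $S$ and $r=\rho$ elsewhere. As $\rho\uparrow1$, all observed $(j,j)$-weights tend to one, so $\widehat C_{j,j}\to\infty$. But $A(r)$ has rank one and trace $\rho(1-2|S|/d)$, so $C(r)$ stays bounded.

**The second term of (4.2) cannot be dropped.** Join each of $n=d-2$ further states to $j$ by an edge of weight $1$ and to $i$ by an edge of weight $1/n$. For the associated random walk, $\kappa\le6(n+1)$.

Let $S$ be the set of states entered at the first step of the observed $(i,j)$-cycles. Each step enters $i$ with probability at most $1/n$, so $\mathbb E|S|\le1+\mathbb EK/n=O(N+\log d)$. Put $r=0$ on $S$ and $r=1$ elsewhere. Then $\widehat F_{i,j}=0$, while $F_{i,j}\ge(n-|S|)/(n+1)$. For $2\le N=o(d)$, the error in $C_{i,j}$ is therefore $(1-o(1))C_{j,j}$ with probability tending to one.

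## 6. Conclusion

A run of the regenerative algorithm can be reused for all nonnegative row scalings with row sums at most one, including scalings chosen from the run itself. In the worst case over chains, the number of cycles required exceeds that for one fixed matrix by at most a factor $O(\log^4(2/\varepsilon))$. We have not determined whether this factor can be removed.

## Appendix A: Proof of Theorem 4.6

We define a countable set of simple potentials and control the sampling error on all of them. We then approximate an arbitrary potential by random simple ones. The symbols $\mathbb P'$ and $\mathbb E'$ refer to this auxiliary randomness, with the trajectory held fixed.

Fix $(i,j)$. For $S\subset[d]$, let $\infty_S$ be the potential equal to $\infty$ on $S$ and to zero elsewhere. Abbreviate its functions to $y_S$ and $u_S$.

A *letter* consists of a state $x\in[d]$, a level $k\in\{0,\dots,h\}$, and one of three types: soft, forward or backward. A *word* is a finite sequence of letters. Its potential is the sum of the following terms.

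- Each soft letter $(x,k)$ contributes $2^{-k}/(L\pi_x)$ at $x$.
- For each $k$, let $S$ be the set of states in the forward letters of level $k$. If $S\ne\emptyset$, it contributes $\infty$ on $\{u_S\le2^{1-k}\}$.
- Backward letters contribute in the same way, using the reversed chain.

The empty word has potential zero. Finally, define the excess visit counts $e_x=(\ell_x-L\pi_x)_+/\pi_x$.

### Concentration for words

**Lemma A.1.** *With probability at least $1-\delta$, the following holds for all $(i,j)$. If two words of total length $n$ have potentials $Z$ and $Z'$, then*
$$
|(\widehat\nu-\nu)(f_Z-f_{Z'})|\lesssim\sqrt{\frac{n\lambda}L\,\nu\big[(f_Z-f_{Z'})^2\big]}+\frac{n\lambda}L.\tag{A.1}
$$
*Moreover,*
$$
\nu e_x+\widehat\nu e_x\lesssim\lambda\qquad\text{for all }x.\tag{A.2}
$$

*Proof.* By Theorem 4.1, all $\Gamma_{i,j}\ge n_{i,j}$ except with probability $\delta/3$. Sample means of i.i.d. variables form a reverse martingale. By Doob's inequality, a Chernoff bound for the mean of $n_{i,j}$ cycles thus holds simultaneously for all larger sample sizes, including $\Gamma_{i,j}$. Note that $n_{i,j}\kappa_{i,j}\ge K_0:=N\kappa/32$.

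For fixed $g$ with $|g|\le1$, Bernstein's inequality in this form gives, with failure probability at most $2e^{-z}$,
$$
|(\widehat\nu-\nu)g|\le\sqrt{2z\,\nu(g^2)/K_0}+z/K_0.
$$
There are at most $(6d(h+1))^n$ ordered pairs of words of total length $n$. For these take $z=nz_0$, where $z_0=\log(72d^3(h+1)/\delta)\lesssim h\beta$. The failure probabilities sum to at most $\delta/3$ over $n\ge1$ and all $(i,j)$. Since $z_0/K_0\lesssim\lambda/L$, this proves (A.1). The case $n=0$ is trivial.

For (A.2), note that $e_j=0$. For $x\ne j$, let $n_x=\lfloor L\pi_x\rfloor\ge(h-1)\kappa\pi_x$ and $Y=(\ell_x-n_x)_+\ge\pi_xe_x$. Conditionally on being positive, each of $\ell_x$ and $Y$ is geometric with mean $g_x=\pi_x\kappa_{x,j}\le\pi_x\kappa$. A cycle is part of a round trip, or is a return if $i=j$, so $\mathbb E\ell_x\le\pi_x\kappa_{i,j}$. Hence
$$
\mathbb EY=(1-1/g_x)^{n_x}\,\mathbb E\ell_x\le e^{1-h}\pi_x\kappa_{i,j},
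$$
and $\nu e_x\le e^{1-h}\lesssim\lambda$.

At $\theta=1/(2\pi_x\kappa)$, the moment generating function of this geometric law is at most $1/(1-\theta g_x)\le1+2\theta g_x$. Therefore $\mathbb Ee^{\theta Y}\le\exp(2\theta\,\mathbb EY)$. The Chernoff bound gives
$$
\widehat\nu e_x\le2e^{1-h}+2\kappa z/K_0
$$
with failure probability at most $e^{-z}$. Take $z=\log(3d^3/\delta)$ and sum over $i,j,x$. ∎

### Approximation of one potential

In the next two lemmas, $V$ is a finite potential, $u=u_V$, $y=y_V$, and $\eta\ge2^{2-h}$ is an integer power of two. Both lemmas apply equally to the reversed chain. Put
$$
\mathcal E_\eta=\frac1{2\eta}\sum_x\pi_x\big(y(x)-u(x)\big)e_x.
$$

**Lemma A.2.** *Let $s\in\{\eta,-\eta\}$ and $\mathcal D=\{u+s>\eta\}$. There is a random word of soft letters, of expected length at most $4Lm(V)/\eta$, whose potential $Z$ satisfies, on every path and for $q=1,2$,*
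$$
\exp\Big(-q\sum_{x\in\mathcal D}V_s(x)\ell_x\Big)\le\mathbb E'f_Z^q\le\exp\Big(-q\sum_{x\in\mathcal D}V_{s+\eta}(x)\ell_x\Big)+q\,\mathcal E_\eta.
$$

*Proof.* States with $y(x)=u(x)$ need no letters. Fix any other $x\in\mathcal D$ and suppress it from the notation. We have
$$
V_s=\int_u^y\frac{dz}{z+s},\qquad V_s-V_{s+\eta}=\int_u^y\frac{\eta\,dz}{(z+s)(z+s+\eta)}.
$$
Thus $\vartheta:=1-V_{s+\eta}/V_s\ge\eta/(1+2\eta)\ge2^{-h}$. Since $z+s>\eta$ on the interval of integration, $V_{s+\eta}\le(y-u)/(2\eta)$. By the Cauchy-Schwarz inequality,
$$
\frac{V_s}\vartheta=\frac{V_s^2}{V_s-V_{s+\eta}}\le\int_u^y\frac{z+s+\eta}{\eta(z+s)}\,dz\le\frac{2(y-u)}\eta.
$$

Choose $k\in\{0,\dots,h\}$ with $\vartheta/2<2^{-k}\le\vartheta$, and let $\tau=2^{-k}/(L\pi_x)$. Independently for each $x$, include a Poisson number of soft letters $(x,k)$ with mean $V_s/\tau$. This mean is at most $4L\pi_x(y-u)/\eta$, which proves the length bound.

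The factor of $\mathbb E'f_Z^q$ belonging to $x$ is
$$
\exp\big(-(V_s/\tau)(1-e^{-q\tau\ell_x})\big)\ge e^{-qV_s\ell_x}.
$$
This gives the lower bound. For the upper bound, put $\tilde\ell_x=\min(\ell_x,L\pi_x)$. Then $q\tau\tilde\ell_x/2\le\vartheta$, so
$$
1-e^{-q\tau\ell_x}\ge q\tau\tilde\ell_x(1-\vartheta).
$$
The factor is therefore at most $e^{-qV_{s+\eta}\tilde\ell_x}$. Replacing $\tilde\ell$ by $\ell$ changes the product over $x$ by at most $q\sum_{x\in\mathcal D}V_{s+\eta}(x)\pi_xe_x\le q\,\mathcal E_\eta$. ∎

For $s=-\eta$, Lemma A.2 omits the set $U=\{u\le2\eta\}$, on which $V$ may be arbitrarily large. The next lemma covers this set with few letters.

**Lemma A.3.** *If $\eta\le1/8$, there is a random set $S\subset U$ with $\mathbb E'|S|\le2Lm(V)/\eta$ such that*
$$
\{u_S\le2\eta\}\subset\{u\le4\eta\},\qquad\mathbb P'\big(u_S(x)>2\eta\big)\le2^{-h}\quad\text{for all }x\in U.
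$$

*Proof.* For any set $S$ and any $x\in S$,
$$
y_{S\setminus\{x\}}(x)\le\kappa\pi_x\,y_S(x).\tag{A.3}
$$
For $x\in J$, this says that $1\le\kappa\pi_x$. For $x\notin J$, decompose a path that avoids $S\setminus\{x\}$ at its last visit to $x$ before $T_J$. The expected number of visits to $x$ before $T_J$ is at most $\kappa\pi_x$, which gives (A.3).

For $p\in[0,1]^U$, let $S_1$ contain each $x\in U$ independently with probability $p_x$, and put $g_x(p)=\mathbb E'y_{S_1\setminus\{x\}}(x)$. The map with coordinates
$$
p_x\mapsto\min\{1,\ (p_x+g_x(p)-\eta)_+\}
$$
is continuous, so it has a fixed point by Brouwer's theorem. At that point, $p_x>0$ implies $g_x\ge\eta$, and $p_x<1$ implies $g_x\le\eta$.

The first implication, (A.3) and (4.7) give
$$
\frac\eta\kappa\,\mathbb E'|S_1|\le\mathbb E'\sum_{x\in S_1}\pi_xy_{S_1}(x)=\mathbb E'm(\infty_{S_1})\le m(V_{-2\eta})\le2m(V).
$$
Here we used $\infty_{S_1}\le V_{-2\eta}$ and Lemma 4.5. The second implication gives $\mathbb E'u_{S_1}(x)=(1-p_x)g_x\le\eta$ for $x\in U$. By Markov's inequality, $u_{S_1}(x)>2\eta$ has probability at most $1/2$.

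Let $S$ be the union of $h$ independent copies of $S_1$. Since $u_S$ decreases as $S$ grows, the size and probability bounds follow. Finally, $u\le2\eta$ on $S$. Stopping at the first visit to $S$ shows that $u\le u_S+2\eta$ off $J$, and on $J$ this inequality is immediate. It implies the stated inclusion. ∎

### Chaining

*Proof of Theorem 4.6.* Fix a trajectory in the event of Lemma A.1, and let $V',V'',\Delta,M$ satisfy the hypotheses.

**Step 1: two-sided approximations.** Let $\eta\ge2^{2-h}$ be a power of two. We construct random words of expected length at most $6LM/\eta$ whose potentials $Z^-$ and $Z^+$ satisfy, on every path and for $q=1,2$,
$$
f_V^q\le\mathbb E'f_{Z^-}^q\le f_{V^{2\eta}}^q+q\,\mathcal E_\eta,\tag{A.4}
$$
$$
f_{V^{-4\eta}}^q\le\mathbb E'f_{Z^+}^q\le f_V^q+q\,\mathcal E_\eta+q\,2^{1-h}\varphi_V\qquad(\text{if }\eta\le1/8).\tag{A.5}
$$
Here $\mathcal E_\eta$ is the sum of the remainders for $V'$ and $V''$. By (A.2) and hypothesis 1,
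$$
\nu\mathcal E_\eta+\widehat\nu\mathcal E_\eta\lesssim M\lambda/\eta.\tag{A.6}
$$

Consider first $V'$ alone, and write $u=u_{V'}$. Lemma A.2 with $s=\eta$ has $\mathcal D=[d]$ and gives (A.4).

For (A.5), take the word of Lemma A.2 with $s=-\eta$. Append an independent set $S$ from Lemma A.3, written as forward letters of level $\log_2(1/\eta)$.

- *Lower bound.* If the interior of the path meets $\{u\le4\eta\}$, the lower bound is zero. Otherwise the interior misses $\{u_S\le2\eta\}$, and the bound follows from Lemma A.2 and $V'_{-\eta}\le V'_{-4\eta}$.
- *Upper bound.* If the interior misses $U$, Lemma A.2 applies. Otherwise Lemma A.3 gives $\mathbb E'f_{Z^+}^q\le2^{-h}\le f_{V'}^q+q2^{-h}\varphi_{V'}$.

Treat $V''$ independently in the same way, using the reversed chain, and concatenate the two words. Their potentials add, so the expectations multiply. All these expectations and main terms lie in $[0,1]$, so the errors in the upper bounds add. Since $\varphi_{V'},\varphi_{V''}\le\varphi_V$, we obtain (A.4) and (A.5).

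**Step 2: summation over scales.** Put $\xi=\sqrt{\lambda\Delta M}$. Let $\eta_0$ be the power of two in $[\xi/\Delta,2\xi/\Delta)$, and let $\eta_k=2^k\eta_0$. Then
$$
\eta_0\ge\sqrt\lambda\ge2^{2-h},\qquad\Delta\eta_k\le2^{k+1}\xi,\qquad M\lambda/\eta_k\le2^{-k}\xi,\qquad\nu\varphi_V\le\xi/\sqrt\lambda.\tag{A.7}
$$
Let $Z_k$ be the potential $Z^-$ at scale $\eta_k$, chosen independently for each $k\ge0$. By (A.4),
$$
\mathbb E'(f_{Z_k}-f_V)^2\le\mathbb E'f_{Z_k}^2-f_V^2\le2\min\big\{f_{V^{2\eta_k}}-f_V+\mathcal E_{\eta_k},\ \varphi_V\big\}.
$$
Hypothesis 2, (A.6) and (A.7) give
$$
\mathbb E'\nu\big[(f_{Z_k}-f_V)^2\big]\lesssim\xi\min\{2^k,\lambda^{-1/2}\}.\tag{A.8}
$$

The total length $n$ of the words of $Z_k$ and $Z_{k+1}$ satisfies $\lambda\,\mathbb E'n/L\lesssim2^{-k}\xi$. Average (A.1) over these words, using the Cauchy-Schwarz inequality and (A.8):
$$
\mathbb E'|(\widehat\nu-\nu)(f_{Z_k}-f_{Z_{k+1}})|\lesssim\xi\min\{1,\,2^{-k/2}\lambda^{-1/4}\}+2^{-k}\xi.
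$$
The sum over $k\ge0$ is $O(\xi(1+\log(1/\lambda)))=O(h\xi)$.

The expected word lengths tend to zero, so $\mathbb P'(Z_k\ne0)\to0$. Since $(\widehat\nu-\nu)1=0$, telescoping gives
$$
|(\widehat\nu-\nu)\,\mathbb E'f_{Z_0}|\lesssim h\xi.\tag{A.9}
$$

**Step 3: the upper deviation.** By (A.4), (A.9), hypothesis 2, (A.6) and (A.7),
$$
\widehat\nu f_V\le\widehat\nu\,\mathbb E'f_{Z_0}\le\nu f_{V^{2\eta_0}}+\nu\mathcal E_{\eta_0}+O(h\xi)\le\nu f_V+O(h\xi).
$$

**Step 4: the lower deviation.** Suppose first that $\eta_0>1/8$. Then $M\ne\Delta$, since otherwise $\eta_0<2\sqrt\lambda\le1/8$. Hypothesis 3 gives
$$
\nu f_V-\widehat\nu f_V\le\Delta\le8\Delta\eta_0\le16\xi.
$$

If $\eta_0\le1/8$, take $Z^+$ at scale $\eta_0$. Use the upper bound of (A.5) with $q=2$ and its lower bound with $q=1$:
$$
\mathbb E'(f_{Z^+}-f_V)^2\le2\big(f_V-f_{V^{-4\eta_0}}\big)+2\mathcal E_{\eta_0}+2^{2-h}\varphi_V.
$$
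The $\nu$-integral of the right side is $O(\xi)$, by hypothesis 2, (A.6), (A.7) and $2^{-h}\le\lambda$. Averaging (A.1) over the pair $Z^+,Z_0$ and using (A.8) and (A.9), we obtain
$$
|(\widehat\nu-\nu)\,\mathbb E'\varphi_{Z^+}|\lesssim h\xi.
$$
Now (A.5) with $q=1$ yields
$$
(1-2^{1-h})\,\widehat\nu\varphi_V\le\widehat\nu\,\mathbb E'\varphi_{Z^+}+\widehat\nu\mathcal E_{\eta_0}\le\nu\varphi_{V^{-4\eta_0}}+O(h\xi)\le\nu\varphi_V+O(h\xi).
$$
Since $2^{-h}\nu\varphi_V\le\xi$, it follows that $\widehat\nu\varphi_V\le\nu\varphi_V+O(h\xi)$. The two measures have equal mass, so $\widehat\nu f_V\ge\nu f_V-O(h\xi)$. ∎
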